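# Where Distributed Replicator Dynamics Stop in Ranked Games: Greedy Independent Sets and a Square-Root Law on Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under distributed replicator dynamics, agents imitate only the strategies adjacent to their own in a graph. A strategy that dies out therefore closes a route, and we ask where the population stops when this happens. We consider ranked games, whose payoffs have the same strict order at every state. On any graph, every interior trajectory converges, and the survivors are exactly the greedy maximal independent set. We then determine how much mass reaches the best strategy on a path of $n$ nodes ordered by rank. If the payoff gaps $b_k$ follow a regular nondecreasing profile up to a summable error, and the initial shares are $O(1/n)$, this mass is of order $(\sum_k\sqrt{b_1/b_k})^{-1}$. For payoffs $-k^\alpha$ with $\alpha\ge1$, it is of order $n^{-(3-\alpha)/2}$ if $\alpha<3$, $1/\log n$ if $\alpha=3$, and $1$ if $\alpha>3$. The proof turns a conserved eigenvalue of the Volterra lattice into a Lyapunov function for chains with unequal, state-dependent rates.

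## I. INTRODUCTION

Barreiro-Gomez, Obando, and Quijano [1], extending [2], derived population dynamics in which revisions follow the links of a graph on the strategies. One of them is the distributed replicator dynamics (DRD). On a connected graph, an interior Nash equilibrium of a strictly concave potential game is asymptotically stable under the DRD [1, Theorem 3]. Boundary equilibria are admitted when removing extinct strategies cannot disconnect the graph [1, Remark 3]. This condition is restrictive on sparse graphs. For example, it fails on a path of three or more generators when the optimal dispatch uses only the first one.

This paper studies what the DRD do when extinctions cut the graph. Which strategies survive, and how much of the population reaches the optimum before the routes close?

The classic replicator dynamics eliminate strictly dominated strategies [3], although other dynamics need not [4], [5]. For constant payoffs, the DRD are an antisymmetric Lotka–Volterra system. The survivors of such a system do not depend on the interior initial state and can be found by linear programming [6], [7]. That theory also gives the time-averaged surviving masses for generic coefficients. It does not give them here, because our survivors do not interact and their masses depend on the whole trajectory. Cortés and Escobedo [8] meet the same difficulty in a continuum analogue: they prove convergence to non-interacting point masses, whose sizes remain undetermined in general. Different Lotka–Volterra systems, with symmetric competition, have been used to find maximal independent sets [9].

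The masses are known for a path with equal payoff gaps. In that case the DRD coincide with the integrable Volterra lattice, and the limit is given by the conserved spectrum of a Jacobi matrix [10], [11]. For unequal gaps this spectrum is no longer conserved.

We first show, by a short argument, that in a ranked game the survivors on any graph form the greedy maximal independent set. Our main contribution concerns their masses on a path ordered by rank. We derive an exact formula for the drift of the largest eigenvalue of a weighted Jacobi matrix, and obtain from it a maximum principle with an optimal constant. For regularly growing gaps and initial shares $O(1/n)$, we then find the final mass of the best $\ell$ strategies, for every $\ell$, up to factors independent of $\ell$ and $n$. The payoffs may depend on the state. To our knowledge, these are the first matching bounds for Volterra chains with such unequal rates.

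Section II fixes the notation. Section III identifies the survivors, and Section IV estimates their masses. Section V applies the results to power-law costs and economic dispatch. Sections VI and VII contain a discussion and conclusions.

## II. PRELIMINARIES

### A. Graphs

Let $\mathcal G$ be an undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. Its weights $a_{ij}=a_{ji}$ are positive on links and zero elsewhere, and $\mathcal N_i$ is the set of neighbors of $i$. The *greedy set* $\mathcal S$ is defined recursively by

$$i\in\mathcal S\iff\text{no }j\in\mathcal N_i\text{ with }j<i\text{ belongs to }\mathcal S. \tag{1}$$

It is the lexicographically first maximal independent set of $\mathcal G$. The *ordered path* has the links $\{k,k+1\}$, $1\le k<n$, with arbitrary positive weights. Its greedy set consists of the odd nodes.

### B. Population Games

Let $\Delta=\{x\in\mathbb R^n_+:\sum_ix_i=1\}$. A game is a Lipschitz map $F=(f_1,\dots,f_n):\Delta\to\mathbb R^n$. The DRD are

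$$\dot x_i=x_i\sum_{j\in\mathcal N_i}a_{ij}x_j\big(f_i(x)-f_j(x)\big). \tag{2}$$

Unit weights give Equation (3) of [1]. Both $\Delta$ and its relative interior are invariant. If an interior trajectory converges to $p$, we say that $i$ *survives* if $p_i>0$, and that it is *extinct* otherwise.

**Definition 1.** The game is *ranked* if $f_1(x)>f_2(x)>\dots>f_n(x)$ for all $x\in\Delta$.

In a ranked game, strategy 1 strictly dominates all the others, and $e_1=(1,0,\dots,0)$ is the only Nash equilibrium.

## III. SURVIVING STRATEGIES ON GENERAL GRAPHS

The first result does not require a ranking.

**Theorem 1.** *Let an interior trajectory of (2) converge to $p$. Suppose that $f_i(p)\ne f_j(p)$ whenever a survivor $i$ is adjacent to an extinct strategy $j$. Then:*

*i) adjacent survivors have equal payoffs at $p$;*

*ii) every extinct strategy has a surviving neighbor with a strictly larger payoff at $p$.*

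*Proof.* Let $g=F(p)$. Then

$$\frac{d}{dt}g^\top x=\sum_{i<j}a_{ij}x_ix_j(g_i-g_j)(f_i-f_j).$$

For large $t$, each term is at least $\frac12a_{ij}(g_i-g_j)^2x_ix_j$. Since $g^\top x$ is bounded, $x_ix_j$ is integrable on $[0,\infty)$ for every link with $g_i\ne g_j$. This proves *i)*. It also shows that $x_j$ is integrable for every extinct $j$ with a surviving neighbor.

Suppose that some extinct strategies violate *ii)*. Let $\bar g$ be the largest value of $g$ among them, and let $U$ be the set of violators attaining it. Take $i\in U$ and $j\in\mathcal N_i\setminus U$.

If $g_j<\bar g$, then $f_i>f_j$ for large $t$. If $g_j\ge\bar g$, then $j$ is extinct, since otherwise the hypothesis would give $g_j>g_i$ and $i$ would satisfy *ii)*. Moreover, $j$ is not a violator, by the choice of $U$. Hence $x_j$ is integrable.

Flows inside $U$ cancel in $x_U=\sum_{i\in U}x_i$. Thus $\dot x_U\ge-\phi(t)x_U$ for large $t$, with $\phi$ integrable. This contradicts $x_U\to0$. $\square$

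**Remark 1.** Consider a Nash equilibrium at which the unused strategies earn strictly less than the used ones. By Theorem 1, no interior trajectory converges to it unless every unused strategy has a used neighbor. The condition in [1, Remark 3] implies this adjacency, as one sees by deleting all the unused strategies but one. That part of the condition is therefore necessary for such equilibria. $\diamond$

**Theorem 2.** *In a ranked game on any graph, every interior trajectory of (2) converges, and its set of survivors is $\mathcal S$.*

*Proof.* We have

$$-\frac d{dt}\sum_i i\,x_i=\sum_{i<j}a_{ij}(j-i)(f_i-f_j)x_ix_j.$$

For $i<j$, the difference $f_i-f_j$ has a positive minimum on $\Delta$. Hence $x_ix_j$ is integrable for every link. By (2), $\dot x$ is integrable, so $x(t)$ converges.

By Theorem 1, no two survivors are adjacent, and each extinct strategy has a surviving neighbor of smaller index. The set of survivors therefore satisfies the recursion (1). $\square$

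**Remark 2.** In a ranked game, interior trajectories reach the Nash equilibrium if and only if node 1 is adjacent to all other nodes. If the maximum degree is $d$, at least $n/(d+1)$ strategies survive. Deciding whether a given strategy survives is P-complete, even for $f_i=-i$, because membership in $\mathcal S$ is [12]. For constant payoffs, the set $\mathcal S$ can also be obtained from the criterion of [6], [7]. $\diamond$

## IV. SURVIVING MASSES ON PATHS

Throughout this section, the game is ranked, $\mathcal G$ is the ordered path, and $x(t)$ is an interior trajectory with limit $p$. Define the *gaps*

$$b_k(x)=a_{k,k+1}\big(f_k(x)-f_{k+1}(x)\big)>0,\qquad1\le k<n.$$

With $x_0=x_{n+1}=0$, the dynamics read

$$\dot x_k=x_k(b_kx_{k+1}-b_{k-1}x_{k-1}). \tag{3}$$

By Theorem 2, exactly the odd strategies survive. An extinct strategy cannot have a positive limiting growth rate, so

$$b_k(p)\,p_{k+1}\le b_{k-1}(p)\,p_{k-1}\qquad\text{for even }k<n. \tag{4}$$

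These inequalities bound $p_1$ from below. They give no upper bound, since $e_1$ satisfies them. For that purpose we need to control the whole trajectory.

### A. A Spectral Identity

For $u\in\mathbb R^n_+$, let $J(u)$ be the matrix with rows and columns $0,\dots,n$ and entries $J_{k-1,k}=J_{k,k-1}=\sqrt{u_k}$, all others being zero. This is the Lax matrix of the Volterra lattice [10], [11]. Let $\lambda(u)$ be the square of its largest eigenvalue. The function $\lambda$ is continuous. Principal $2\times2$ submatrices and row sums give

$$\max_ku_k\le\lambda(u)\le4\max_ku_k. \tag{5}$$

If all $u_k>0$, the largest eigenvalue is simple and has a positive unit eigenvector $\psi$. Set $m_0=m_{n+1}=0$ and, for $1\le k\le n$,

$$m_k=2\sqrt{u_k/\lambda}\;\psi_{k-1}\psi_k,\qquad r_k=\frac{m_{k-1}}{m_{k-1}+m_k},\qquad s_k=\frac{m_{k+1}}{m_k+m_{k+1}}.$$

Thus $r_k,s_k\in[0,1]$ and $r_1=s_n=0$. The eigenvalue equation gives $m_k+m_{k+1}=2\psi_k^2$ for $0\le k\le n$. Consequently,

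$$u_k=\lambda(1-r_k)(1-s_k). \tag{6}$$

For $1\le k<n$ we have $r_{k+1}=1-s_k$ and

$$h_k:=m_ks_k=m_{k+1}r_{k+1}=m_ks_k^2+m_{k+1}r_{k+1}^2. \tag{7}$$

Below, $c\circ y$ denotes the entrywise product, and terms containing $r_1$ or $s_n$ as a factor are zero.

**Lemma 1.** *Let $y(t)\in\mathbb R^n_{++}$ satisfy*

$$\dot y_k=y_k(\beta_ky_{k+1}-\beta_{k-1}y_{k-1}),\qquad y_0=y_{n+1}=0, \tag{8}$$

*with continuous $\beta_1(t),\dots,\beta_{n-1}(t)>0$. Fix $c\in\mathbb R^n_{++}$, and evaluate $\lambda,m,r,s$ at $u=c\circ y(t)$. Then*

$$\dot\lambda=-\lambda^2\sum_{k=1}^nm_kQ_k,$$

*where*

$$Q_k=\frac{\beta_{k-1}}{c_k}\Big[\Big(\frac{c_k}{c_{k-1}}-1\Big)r_k^2+r_ks_k\Big]+\frac{\beta_k}{c_k}\Big[\Big(1-\frac{c_k}{c_{k+1}}\Big)s_k^2-r_ks_k\Big]. \tag{9}$$

*Proof.* The derivative of the simple eigenvalue $\sqrt\lambda$ is $\psi^\top\dot J\psi$. Therefore

$$\frac{\dot\lambda}\lambda=\sum_{k=1}^nm_k\frac{\dot u_k}{u_k}=\sum_{k=1}^{n-1}\beta_k(m_ky_{k+1}-m_{k+1}y_k).$$

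By (6) and (7),

$$m_ky_{k+1}=\frac{\lambda h_k(1-s_{k+1})}{c_{k+1}},\qquad m_{k+1}y_k=\frac{\lambda h_k(1-r_k)}{c_k}.$$

Hence

$$-\frac{\dot\lambda}{\lambda^2}=\sum_{k=1}^{n-1}\beta_k\Big[\Big(\frac1{c_k}-\frac1{c_{k+1}}\Big)h_k-\frac{h_kr_k}{c_k}+\frac{h_ks_{k+1}}{c_{k+1}}\Big].$$

Replace the three occurrences of $h_k$ by $m_ks_k^2+m_{k+1}r_{k+1}^2$, by $m_ks_k$, and by $m_{k+1}r_{k+1}$, respectively. Collecting the coefficient of each $m_k$ gives (9). $\square$

The next lemma shows that the weights $c_k$ need to grow only about half as fast as the gaps. The parameters $\kappa_k$ and $\varepsilon_k$ are needed only in the critical case of Theorem 4.

**Lemma 2.** *In the setting of Lemma 1, let $z_k,\kappa_k\ge0$ for $1\le k\le n$. For $1\le k<n$, let $\bar z_k=\max\{z_k,z_{k+1}\}$ and $0\le\varepsilon_k\le\min\{z_k,z_{k+1}\}$. Suppose that, at a given time,*

$$(1+\kappa_k)\beta_k\le(1+2z_k)\beta_{k-1}\quad(1<k<n),\qquad\frac{c_{k+1}}{c_k}=1+\bar z_k-\varepsilon_k\quad(1\le k<n).$$

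*Put $\beta_n=\beta_{n-1}$, $\varepsilon_0=\varepsilon_n=0$, and $\omega_k=\beta_k/((1+2z_k)c_k)$. Then, for $1\le k\le n$,*

$$Q_k\ge\omega_k\big[z_k(r_k-s_k)^2+\kappa_kr_ks_k-\varepsilon_{k-1}r_k^2-\varepsilon_ks_k^2\big]. \tag{10}$$

*Proof.* The first term of (9) is at least

$$\omega_k\big[(z_k-\varepsilon_{k-1})r_k^2+(1+\kappa_k)r_ks_k\big].$$

For $1<k<n$, this follows from $\beta_{k-1}/c_k\ge(1+\kappa_k)\omega_k$ and $c_k/c_{k-1}-1\ge z_k-\varepsilon_{k-1}\ge0$. For $k=1$ both sides vanish. For $k=n$ we use $s_n=0$ and $\beta_{n-1}/c_n\ge\omega_n$.

For $k<n$,

$$1-\frac{c_k}{c_{k+1}}\ge\frac{z_k-\varepsilon_k}{1+z_k-\varepsilon_k}\ge\frac{z_k-\varepsilon_k}{1+2z_k}.$$

The second term of (9) is thus at least $\omega_k[(z_k-\varepsilon_k)s_k^2-(1+2z_k)r_ks_k]$, which also holds for $k=n$. Adding the two bounds gives (10). $\square$

### B. Maximum Principle

**Theorem 3.** *Let $z_1,\dots,z_n\ge0$ satisfy $b_k(x)\le(1+2z_k)b_{k-1}(x)$ for all $x\in\Delta$ and $1<k<n$. Define*

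$$\bar c_1=1,\qquad\bar c_{k+1}=\big(1+\max\{z_k,z_{k+1}\}\big)\bar c_k. \tag{11}$$

*Then $\lambda(\bar c\circ x(t))$ is nonincreasing, and*

$$\max_k\bar c_kx_k(t)\le4\max_k\bar c_kx_k(0)\qquad\text{for all }t\ge0.$$

*Proof.* Apply Lemmas 1 and 2 with $y=x$, $\beta_k=b_k(x(t))$, $c=\bar c$, and $\kappa_k=\varepsilon_k=0$. Every $Q_k$ is nonnegative, so $\dot\lambda\le0$. The last claim follows from (5). $\square$

**Corollary 1.** *If $b_k(x)$ is nonincreasing in $k$ at every state, then $p_1\le\lambda(x(0))$. If it is nondecreasing in $k$ at every state, then $p_1\ge\lambda(x(0))$.*

*Proof.* With $c_k\equiv1$, (9) becomes $Q_k=(b_{k-1}-b_k)r_ks_k$. In the first case, $p_1\le\lambda(p)\le\lambda(x(0))$. In the second, $\lambda(p)\ge\lambda(x(0))$. Since the even entries of $p$ vanish, $J(p)$ splits into blocks of size at most two, and $\lambda(p)=\max_kp_k$. By (4), this maximum is $p_1$. $\square$

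**Remark 3.** For the uniform initial state, $\lambda(x(0))=\frac4n\cos^2\frac\pi{n+2}$. With equal gaps, this is the value of $p_1$, in agreement with Moser's solution [11]. The constant 4 in Theorem 3 is therefore optimal. $\diamond$

### C. The Square-Root Law

**Definition 2.** An infinite sequence $1=w_1\le w_2\le\cdots$ is a *regular profile* if the numbers $v_k=w_k/w_{k-1}-1$, $k\ge2$, are nonincreasing and $kv_k$ has a limit $\nu\in[0,\infty]$. We write $W_\ell=\sum_{k=1}^\ell1/w_k$.

For example, $w_k=k^\nu$ is regular for every finite $\nu\ge0$. We require the gaps to grow like $w_k^2$, up to a summable error.

**Assumption 1.** *The numbers*

$$\delta_k=\max_{x\in\Delta}\Big|\log\frac{b_k(x)}{b_{k-1}(x)}-2\log\frac{w_k}{w_{k-1}}\Big|,\qquad1<k<n,$$

*satisfy $\sum_k\delta_k\le K$.*

**Theorem 4.** *For each regular profile $w$ and each $K\ge0$, there is a constant $C=C(w,K)$ with the following property. Consider any $n\ge2$, any ranked game on the ordered path satisfying Assumption 1, and any interior initial state. Let $H=n\max_kx_k(0)$. Then*

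$$\frac{e^{-K}}2\,\frac{W_\ell}{W_n}\le\sum_{k=1}^\ell p_k\le CH\,\frac{W_\ell}{W_n},\qquad1\le\ell\le n. \tag{12}$$

*In particular, for fixed $w$ and $K$ and bounded $H$, the share $p_1$ stays bounded away from zero as $n\to\infty$ if and only if $\sum_k1/w_k<\infty$.*

*Proof.* All constants below depend only on $w$ and $K$. Notice that $H\ge1$.

*Step 1: Lower bound and reduction.* We have $(1+v_k)^2\ge w_{k+1}/w_{k-1}$. Hence (4) gives $w_{k+1}p_{k+1}\le e^{\delta_k}w_{k-1}p_{k-1}$ for even $k<n$. Since the even entries of $p$ vanish,

$$w_jp_j\le e^Kw_kp_k\qquad\text{for odd }k\text{ and }k\le j\le n. \tag{13}$$

Let $P=\sum_{k\le\ell}p_k$, and let $\mu$ be the minimum of $w_kp_k$ over odd $k\le\ell$. As $w$ is nondecreasing, $P\ge\mu W_\ell/2$. By (13),

$$1\le P+e^K\mu(W_n-W_\ell)\le2e^KP\,\frac{W_n}{W_\ell}.$$

This is the lower bound in (12). Also by (13), $P\le e^Kp_1W_\ell$. It remains to prove

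$$p_1\le CH/W_n. \tag{14}$$

This is trivial if $W_n$ is bounded, and it is trivial for any bounded range of $n$. We may thus assume that $W_n\to\infty$ and that $n$ is large. Raabe's test then gives $\nu\le1$.

*Step 2: Weights.* Put $v_1=v_2$ and $\delta_1=\delta_n=0$. Define $z_k$ and $Z$ by

$$1+2z_k=(1+v_k)^2e^{\delta_k},\qquad Z=(1+v_2)^2e^K.$$

The hypothesis of Theorem 3 holds. Moreover, $z_k\ge v_k$, $1+2z_k\le Z$, and $b_k/b_{k-1}\in[1/Z,Z]$. Since $v_k=O(1/k)$, the numbers

$$z_k-v_k=\tfrac12v_k^2+\tfrac12(1+v_k)^2(e^{\delta_k}-1)$$

have a sum bounded independently of $n$. The same is true of the numbers $\bar z_k-v_{k+1}$, because

$$0\le\bar z_k-v_{k+1}\le(v_k-v_{k+1})+(z_k-v_k)+(z_{k+1}-v_{k+1}).$$

The weights (11) satisfy $\bar c_k/w_k=\prod_{j<k}(1+\bar z_j)/(1+v_{j+1})$. Therefore, for some constant $E$,

$$w_k\le\bar c_k\le Ew_k. \tag{15}$$

*Step 3: The case $\nu<1$.* Theorem 3 and (15) give $p_1\le4EHw_n/n$. Fix $\nu'\in(\nu,1)$. The sequence $w_k/k^{\nu'}$ is eventually nonincreasing, so $w_n/w_k\le C(n/k)^{\nu'}$ for all $k\le n$. Summing over $k$ gives $w_nW_n\le Cn$, and (14) follows.

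From now on, $\nu=1$. Here Theorem 3 is insufficient: for $w_k=k$ it gives only $p_1=O(H)$. We use weights that grow more slowly, and compensate for this by a nonlinear change of variables.

*Step 4: Slower weights.* Let $R=4Z^3$ and $D=64RZ$. Fix an integer $L$ with $\log L\ge4D$, and set

$$d_k=\sum_{j=k}^{Ln}\frac1{w_j},\qquad1\le k\le n.$$

We claim that, for large $n$,

$$v_{k+1}w_kd_k\ge D,\qquad1\le k\le n. \tag{16}$$

Since $kv_k\to1$, there is $k_0$ such that every $k\ge k_0$ satisfies $v_{k+1}\ge1/(2k)$ and $w_j\le2w_kj/k$ for $k\le j\le Lk$. For such $k\le n$, we get $w_kd_k\ge\frac k2\log L$, which gives (16). For $k<k_0$, the left side of (16) is at least $(W_n-W_{k_0})/(2k_0)$, which tends to infinity. This proves the claim.

Let $c_k=\bar c_kd_k$. Since $d_{k+1}=d_k-1/w_k$,

$$\frac{c_{k+1}}{c_k}=1+\bar z_k-\varepsilon_k,\qquad\text{where }\varepsilon_k=\frac{1+\bar z_k}{w_kd_k}.$$

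By (16),

$$64R\,\varepsilon_k\le v_{k+1}\le\min\{z_k,z_{k+1}\}. \tag{17}$$

In particular, $1\le c_{k+1}/c_k\le Z$. Together with (15), this yields

$$c_{k+1}\varepsilon_k\le Z^2E,\qquad c_k\le ELn,\qquad c_1\ge W_n. \tag{18}$$

*Step 5: Change of variables.* For $0\le k\le n$, let $T_k=1+\sum_{j>k}x_j\in[1,2]$. Define

$$y_k=\frac1{T_k}-\frac1{T_{k-1}}=\frac{x_k}{T_{k-1}T_k},\qquad1\le k\le n.$$

Then $x_k/4\le y_k\le x_k$. The quantities $T_0$ and $T_n$ are constant, and (3) gives $\dot T_k=-b_kx_kx_{k+1}$ for $1\le k<n$. Thus

$$\frac d{dt}\frac1{T_k}=\beta_ky_ky_{k+1},\qquad\text{where }\beta_k=b_kT_{k-1}T_{k+1}.$$

It follows that $y$ satisfies (8) exactly. Since $T_{k-1}/T_k=1+T_{k-1}y_k\ge1+y_k$,

$$\frac{\beta_{k-1}}{\beta_k}=\frac{b_{k-1}}{b_k}\,\frac{T_{k-2}}{T_{k-1}}\,\frac{T_k}{T_{k+1}}\ge\frac{1+y_{k-1}+y_{k+1}}{1+2z_k},\qquad1<k<n.$$

Lemma 2 therefore applies with $\kappa_k=y_{k-1}+y_{k+1}$. We also have $\beta_{k+1}/\beta_k\in[1/(4Z),Z]$, and hence $\omega_{k+1}/\omega_k\in[1/R,R]$.

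*Step 6: The eigenvalue cannot increase above a threshold.* Let $\lambda=\lambda(c\circ y)$ and $\Lambda=32RZ^2E$. We show that $\dot\lambda\le0$ whenever $\lambda\ge\Lambda$.

Distributing the terms of (10) among the links gives $\sum_km_kQ_k\ge\sum_{k=1}^{n-1}\Gamma_k$, where

$$\begin{aligned}\Gamma_k={}&\omega_km_k\Big[\frac{z_k}2(r_k-s_k)^2+y_{k+1}r_ks_k-\varepsilon_ks_k^2\Big]\\&+\omega_{k+1}m_{k+1}\Big[\frac{z_{k+1}}2(r_{k+1}-s_{k+1})^2+y_kr_{k+1}s_{k+1}-\varepsilon_kr_{k+1}^2\Big].\end{aligned}$$

Fix $k$, and write $(r,s,q)=(r_k,s_k,s_{k+1})$ and $\omega=\min\{\omega_k,\omega_{k+1}\}$. By (7), the two negative terms of $\Gamma_k$ sum to at least $-R\omega\varepsilon_kh_k$.

For the remaining terms, (17) gives $z_k/2,\ z_{k+1}/2\ge32R\varepsilon_k$. If $\lambda\ge\Lambda$, then (6), (18), and $c_k\le c_{k+1}$ give

$$y_{k+1}\ge32R\varepsilon_k\,s(1-q),\qquad y_k\ge32R\varepsilon_k(1-r)(1-s).$$

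Finally, (7) gives $m_k,m_{k+1}\ge h_k$, as well as $m_kr_ks_k=h_kr$ and $m_{k+1}r_{k+1}s_{k+1}=h_kq$. Altogether,

$$\Gamma_k\ge R\omega\varepsilon_kh_k(32\Psi-1),$$

where

$$\Psi=(r-s)^2+(1-s-q)^2+rs(1-q)+q(1-s)(1-r).$$

We check that $\Psi\ge1/32$ on $[0,1]^3$. The substitution $(r,s,q)\mapsto(q,1-s,r)$ preserves $\Psi$, so we may assume $s\ge1/2$. If $r\le1/4$ or $1-q\le1/4$, one of the squares is at least $1/16$. Otherwise, $rs(1-q)\ge1/32$.

Thus every $\Gamma_k$ is nonnegative when $\lambda\ge\Lambda$, and Lemma 1 gives $\dot\lambda\le0$ there. By (5) and (18), the initial value of $\lambda$ is at most $4ELH$. Consequently,

$$x_1(t)\le4y_1(t)\le\frac{4\lambda}{c_1}\le\frac{4\max\{\Lambda,\,4ELH\}}{W_n}$$

for all $t\ge0$. This proves (14). $\square$

**Remark 4.** The sum $\sum_{k\le\ell}x_k(t)$ is nondecreasing in $t$. The upper bound in (12) therefore holds at all times. $\diamond$

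## V. ILLUSTRATIVE EXAMPLES

Both examples use the ordered path with unit weights and the uniform initial state. The symbol $\asymp$ denotes equality up to positive factors depending only on $\alpha$.

### A. Power-Law Costs

Let $f_k=-k^\alpha$, so that $b_k=(k+1)^\alpha-k^\alpha$. For $0<\alpha\le1$ the gaps are nonincreasing. Since $x_1$ increases, Corollary 1 gives $1/n\le p_1\le4/n$. For instance, with $\alpha=1$ and $n=50$, less than 8% of the population ever reaches the best strategy.

For $\alpha\ge1$, take $w_k=k^{(\alpha-1)/2}$. The expansion

$$b_k=\alpha k^{\alpha-1}\Big(1+\frac{\alpha-1}{2k}+O(k^{-2})\Big)$$

shows that $\delta_k=O(k^{-2})$. Assumption 1 thus holds with $K$ independent of $n$, and Theorem 4 gives

$$\sum_{k=1}^\ell p_k\asymp\begin{cases}(\ell/n)^{(3-\alpha)/2},&1\le\alpha<3,\\[2pt]\log(\ell+1)/\log(n+1),&\alpha=3,\\[2pt]1,&\alpha>3.\end{cases} \tag{19}$$

Quadratic costs bring a share of order $n^{-1/2}$ to the optimum, and cubic costs a share of order $1/\log n$. A nonvanishing share arrives exactly when $\alpha>3$.

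### B. Economic Dispatch

Consider the dispatch problem of [1, Section V-A] with unit load and total cost

$$\sum_{k=1}^n\Big(k^\alpha x_k+\tfrac18k^{\alpha-3}x_k^2\Big),\qquad\alpha\ge1.$$

The payoffs $f_k=-k^\alpha-\frac14k^{\alpha-3}x_k$ define a strictly concave potential game. Since $(k+1)^\alpha-k^\alpha\ge(k+1)^{\alpha-1}$, its $k$th gap differs from that of the previous example by a relative error of at most $1/(4k^2)$. Hence the game is ranked, Assumption 1 holds uniformly in $n$, and (19) applies.

The optimal cost is $9/8$. For $1\le\alpha<3$, however, (19) shows that at least half of the load stays on generators with index of order $n$. The cost therefore remains of order $n^\alpha$ forever, although the graph is connected and the cost decreases along the trajectory.

## VI. DISCUSSION

The losses above do not come from local optima. On the ordered path, every strategy except the first has a better neighbor. Indeed, the distributed Smith dynamics of [1] satisfy $\frac d{dt}\sum_kkx_k=-\sum_kb_kx_{k+1}$, and so converge to $e_1$ in every ranked game on this graph. The DRD stop because imitation needs agents at the destination, and the intermediate strategies empty too early.

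The square root has a simple interpretation. The flow through link $k$ is $b_kx_kx_{k+1}$, so a slowly varying state that carries the same flow through every link is proportional to $b_k^{-1/2}$. Under the hypotheses of Theorem 4, with $H$ bounded, the cumulative final distribution has this shape up to constants, even though all flows have stopped.

Assumption 1 cannot be weakened to the requirement that $b_k$ lie within a constant factor of $w_k^2$. Take $b_k=1$ for odd $k$ and $b_k=1+\eta$ for even $k$, with $\eta>0$. Then (4) gives $p_1\ge\eta/(1+\eta)$ for every $n$. With $\eta=0$ and a uniform start, $p_1\le4/n$. A small alternation of the link weights can thus change the order of magnitude of the outcome.

Our mass estimates are restricted to paths, and we do not determine the best constants in (12). The corresponding laws on branching trees and on grids remain open.

## VII. CONCLUSIONS

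In ranked games, the distributed replicator dynamics select the greedy maximal independent set from every interior initial state. On a path ordered by rank, a weighted eigenvalue limits how much the population can concentrate. For regularly growing gaps and initial shares $O(1/n)$, this yields matching bounds on the cumulative final distribution. For power-law costs, a nonvanishing share reaches the optimum exactly when the exponent exceeds three.
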